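# A sharp separation threshold for the likelihood of mixtures of segmentations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of segmentations groups $n$ curves into clusters, each with its own break-points. Brault, Devijver and Laclau showed that, for a fixed number of parameters and long enough curves, its observed and complete likelihood ratios are uniformly equivalent. We find the separation at which this equivalence breaks down, allowing the number of parameters to grow at any rate. Let $\Delta$ be the smallest distance between cluster means and $D$ the effective number of parameters. If $D=O(\sqrt n)$, equivalence holds if and only if $D^2\bar\Phi(\Delta/2)\to0$. For larger $D$ we obtain the critical separation with its exact constant. A sufficient condition is also given without any assumption on the jumps or on their spacing. The maximum likelihood estimator is shown to remain accurate below the threshold.

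**Keywords:** mixture model, segmentation, complete likelihood, phase transition, growing dimension.

## 1. Introduction

Populations of curves, such as the electricity loads of many customers, often vary in two ways at once: individuals fall into groups, and each group changes regime at its own dates. The mixture of segmentations of Brault, Devijver and Laclau (2024) describes both effects. Each of $n$ curves is cut into $d$ periods, each period is summarized by $p$ wavelet coefficients, and each cluster has a piecewise constant mean.

Their main result (their Theorem 2) states that the observed likelihood ratio is uniformly close to the one that would be computed with known labels. It is proved for $p=1$, unit variances, bounded means and a fixed number of segments of length proportional to $d$, when $\log(n)/d\to0$. In applications the number of parameters is not small: their electricity data have $p=42$ and $n=791$.

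We determine when the equivalence holds if $d$, $p$, the numbers of break-points and the true means all depend on $n$. The answer involves the smallest distance $\Delta$ between two cluster means and an effective number of parameters $D$. For clusters of equal weight and complexity, and $D\to\infty$, it reads as follows.

| Effective dimension | Critical value of $\Delta^2$ |
|---|---|
| $D\le\sqrt n$ | $16\log D$ |
| $\sqrt n\le D\ll\sqrt n\log n$ | $8\log n$ |
| $D\gg\sqrt n\log n$ | $2\sqrt2\,D/\sqrt n$ |

**Observed and complete likelihoods.** This form of equivalence goes back to Bickel et al. (2013) for the stochastic block model. Brault, Keribin and Mariadassou (2020) extended it to the latent block model. Like Brault, Devijver and Laclau (2024), they fix the number of parameters and show that the wrong partitions contribute negligibly to the likelihood. This requires every label to be recoverable, and yields only sufficient conditions.

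**Estimation with latent groups.** For panel data, Okui and Wang (2021) estimate group-specific breaks. Dzemski and Okui (2021) and Langevin (2026) obtain rates or oracle efficiency for classification-based estimators when a vanishing fraction of units is misclassified. For Gaussian mixtures of growing dimension, estimation rates are given by Kwon and Caramanis (2020), Doss et al. (2023) and Pham, Rinaldo and Ho (2026). The threshold for recovering all labels is due to Ndaoud (2022) and Chen and Yang (2021). These results concern estimators rather than the whole likelihood surface. To our knowledge no threshold for the latter was known in growing dimension. We find that it can lie on either side of the threshold for label recovery.

**Contributions and outline.** We prove (1) a necessary and sufficient condition for equivalence when $D=O(\sqrt n)$; (2) the exact first-order threshold whenever $D\to\infty$; (3) a sufficient condition valid for all configurations of break-points, which contains the theorem of Brault, Devijver and Laclau (2024); and (4) rates and an oracle property for the maximum likelihood estimator.

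Section 2 sets up the model. Section 3 states the results and reduces them to four propositions. Section 4 works out three examples and Section 5 lists the remaining questions. The propositions are proved in the Appendix.

## 2. The model and its effective dimension

**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Euclidean norms and inner products, $\xi$ for a standard Gaussian element of $\mathbb R^{d\times p}$, and $\bar\Phi$ for the standard normal tail. Limits are taken as $n\to\infty$, and all statements also hold along subsequences. The number of clusters $K\ge2$ is fixed. Everything else, including $d\ge2$ and $p\ge1$, may depend on $n$. Constants $C$ do not depend on $n$. In a statement about a set of parameters, $O_P$ and $o_P$ are uniform over that set.

### 2.1. Clusters with piecewise constant means

For $T\subset\{1,\dots,d-1\}$, let $V_T$ be the space of $d\times p$ matrices whose rows $j$ and $j+1$ agree for all $j\notin T$. Its dimension is $p(|T|+1)$, and $P_T$ denotes the orthogonal projection onto it.

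A parameter is $\theta=(\pi,m_1,\dots,m_K)$, where $\pi$ is a probability vector and $m_k\in\mathbb R^{d\times p}$. The set $T_k$ of break-points of $m_k$ is the smallest $T$ with $m_k\in V_T$. Given integers $0\le L_k\le d-1$, the set $\Theta$ consists of all $\theta$ such that, after a relabelling of the clusters, $|T_k|\le L_k$ for all $k$. Means, proportions and segment lengths are otherwise unrestricted. We put $L=\max_kL_k$.

The true parameter $\theta^\star$ satisfies $|T_k^\star|\le L_k$. We observe
$$Y_i=m^\star_{Z_i}+\varepsilon_i,\qquad 1\le i\le n,$$
where the labels $Z_i\sim\pi^\star$ and the standard Gaussian matrices $\varepsilon_i$ are all independent. Set
$$\Delta_{kl}=\|m_k^\star-m_l^\star\|,\qquad \Delta=\min_{k\ne l}\Delta_{kl}>0,\qquad \rho=\bar\Phi(\Delta/2).$$
Let $J$ be the smallest norm of a nonzero difference between consecutive rows of some $m_k^\star$, with $J=\infty$ if there is none.

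### 2.2. Effective dimension and critical distance

**Definition 1 (Effective dimension).** Let
$$N_k(y)=\max\{\|P_Ty\|:\ T\supset T_k^\star,\ |T|\le L_k\},\qquad D_k=\mathbb E N_k(\xi)^2,\qquad D=\sum_kD_k,$$
and
$$\bar D=\Big(\sqrt{p(L+1)+K}+\sqrt{2\log\tbinom{d-1}{L}}\Big)^2 .$$

The number $D_k$ is the analogue, for a union of subspaces, of the statistical dimension of Amelunxen et al. (2014). It equals $p(L_k+1)$ when $|T_k^\star|=L_k$. In general $p(L_k+1)\le D_k\le\bar D+1$, by (T1) in Appendix A.7.

**Definition 2 (Critical distance).** For $k\ne l$, let
$$x=\sqrt{2\log\min(n,D^2)},\qquad B_{kl}=\sqrt{\frac Dn\Big(\frac{D_k}{\pi_k^\star}+\frac{D_l}{\pi_l^\star}\Big)},\qquad \Delta^c_{kl}=x+\sqrt{x^2+2B_{kl}}.$$

## 3. Estimation

### 3.1. Observed and complete likelihoods

Let $\varphi$ be the density of $\xi$. The complete likelihood is $\mathrm{lik}(Y,z;\theta)=\prod_i\pi_{z_i}\varphi(Y_i-m_{z_i})$. Its sum over $z$ is the observed likelihood $\mathrm{lik}(Y;\theta)$. Define
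$$R(\theta)=\frac{\mathrm{lik}(Y;\theta)}{\mathrm{lik}(Y;\theta^\star)},\qquad R_c(\theta)=\frac{\mathrm{lik}(Y,Z;\theta)}{\mathrm{lik}(Y,Z;\theta^\star)},\qquad R_c^\sim(\theta)=\max_{\theta'\sim\theta}R_c(\theta'),$$
where $\theta'\sim\theta$ ranges over the relabellings of $\theta$.

**Definition 3 (Equivalence).** The likelihoods are *equivalent* if
$$\mathcal E_n=\sup_{\theta\in\Theta}\frac{|R(\theta)-R_c^\sim(\theta)|}{1+R_c^\sim(\theta)}\longrightarrow0\quad\text{in probability.}$$

This is the same as $R=R_c^\sim[1+o_P(1)]+o_P(1)$ uniformly on $\Theta$, which is the conclusion of Brault, Devijver and Laclau (2024, Theorem 2).

### 3.2. The threshold

The first two assumptions say that no cluster is negligible. Here $c>0$ is a constant.

**Assumption A.1.** For all $k$, $\pi_k^\star\ge c$.

**Assumption A.2.** For all $k$, $D_k\ge cD$.

The third ensures that segmentations which miss a true break-point add no complexity.

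**Assumption A.3.** Either $|T_k^\star|=L_k$ for all $k$, or $L_1=\dots=L_K$. Moreover $p+\log d=o(nJ^2)$ and $\bar D=o(\sqrt n\,D)$.

Thus the numbers of break-points are known, or only a common upper bound is. The last condition holds as soon as $\log d=o(p\sqrt n)$.

**Theorem 1 (Sharp threshold).** *Assume A.1–A.3.*

*(i) If $D=O(\sqrt n)$, the likelihoods are equivalent if and only if $D^2\,\bar\Phi(\Delta/2)\to0$.*

*(ii) If $D\to\infty$, the likelihoods are equivalent when $\liminf_n\min_{k\ne l}\Delta_{kl}/\Delta_{kl}^c>1$, and they are not equivalent when this lower limit is smaller than $1$.*

*The necessity in (i) and the negative part of (ii) hold without A.3.*

**Theorem 2 (Arbitrary break-points).** *Assume only A.1. The sufficient conditions of Theorem 1 remain sufficient if every $D_k$ is replaced by $\bar D$, and $D$ by $K\bar D$. In particular, there is $C=C(K,c)$ such that the likelihoods are equivalent whenever*
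$$\Delta\to\infty\quad\text{and}\quad\Delta^2\ge C\big(\log\bar D+\bar D/\sqrt n\big).\tag{1}$$

The threshold has two sources. The ratios matter up to a distance of order $\sqrt{D/n}$ from $\theta^\star$, and the score of the missing labels has norm of order $\sqrt{n\rho D}$. The product $D\sqrt\rho$ explains (i). In addition, a displacement of that length along the noise of one curve can shift its posterior log-odds by $B_{kl}$. This effect becomes important when $D$ exceeds $\sqrt n$, a boundary familiar from exponential families (Portnoy, 1988).

**Structure of the proof.** The two theorems are proved together. *Setting 1* means A.1–A.3. *Setting 2* means A.1, with $D_k$ redefined as $\bar D$. In both settings A.2 holds and $\bar D=o(\sqrt nD)$.

We split $\Theta$ according to the size of
$$r^2=r(\theta)^2=n\Big(\sum_k\|m_k-m_k^\star\|^2+\mathrm{KL}(\pi^\star,\pi)\Big),$$
and use the weak separation condition
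$$\Delta^2/(1+\bar D/n)\to\infty.\tag{2}$$

**Proposition 1 (Distant parameters).** *Assume A.1 and (2). There is $C_0=C_0(K,c)$ such that, for $\mathcal V=\{\theta\in\Theta:r^2\le C_0(n+\bar D)\}$, the following holds with probability tending to one: $R_c\le e^{-n}$ outside $\mathcal V$, and $R(\theta)\le e^{-n}$ whenever no relabelling of $\theta$ lies in $\mathcal V$.*

**Proposition 2 (Intermediate parameters).** *In both settings there is a constant $c_1>0$ such that, with probability tending to one, $\log R_c\le O_P(D)-c_1r^2$ on $\Theta$. Suppose also that (2) holds, and that $\bar D=o(n)$ or $ne^{-\Delta^2/10}=o(D)$. Then*
$$\log R=\log R_c+o_P(D+r^2)\quad\text{on }\mathcal V.$$

**Proposition 3 (Nearby parameters).** *In either setting, suppose that*

*(a) $D=O(\sqrt n)$ and $D^2\rho\to0$; or*

*(b) $D/\sqrt n\to\infty$ and $\Delta_{kl}\ge(1+2\gamma)\Delta^c_{kl}$ for all $k\ne l$ and a fixed $\gamma>0$.*

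*Then all the hypotheses of Proposition 2 hold. For every fixed $M$, $|R-R_c|/(1+R_c)=o_P(1)$ on $\mathcal V_M=\mathcal V\cap\{r^2\le MD\}$.*

**Proposition 4 (Below the threshold).** *Under A.1 and A.2, the likelihoods are not equivalent if*

*(a) $\rho\min(n,D^2)\ge c_0$ for a fixed $c_0>0$; or*

*(b) $n\rho\to0$, $D/\sqrt n\to\infty$, and $\Delta_{kl}\le(1-\gamma)\Delta_{kl}^c$ for some $k\ne l$ and a fixed $\gamma\in(0,1)$.*

*Proof of Theorems 1 and 2.* Passing to subsequences, we may assume that $D=O(\sqrt n)$ or $D/\sqrt n\to\infty$. If $D\to\infty$ and $D=O(\sqrt n)$, then $(\Delta_{kl}^c)^2\sim16\log D$. Since $\log\bar\Phi(t/2)\sim-t^2/8$, (ii) then follows from (i). The negative statements now follow from Proposition 4, after extracting a further subsequence. For the positive ones we may assume (a) or (b) of Proposition 3.

By (2), for large $n$ no nontrivial relabelling of a point of $\mathcal V$ lies in $\mathcal V$. Both $R$ and $R_c^\sim$ are invariant under relabelling. Proposition 1 therefore gives, with probability tending to one,
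$$\mathcal E_n\le\sup_{\mathcal V}\frac{|R-R_c|}{1+R_c}+e^{-n}.$$
By Proposition 2, with probability tending to one both $\log R$ and $\log R_c$ are at most $D\,(O_P(1)-c_1M/2)$ on $\mathcal V\setminus\mathcal V_M$, where the $O_P(1)$ term does not depend on $M$. Proposition 3 handles $\mathcal V_M$. As $D\ge1$, we conclude by letting $n\to\infty$ and then $M\to\infty$. Condition (1) is sufficient because $(\Delta^c_{kl})^2\le4x^2+4B_{kl}$. ∎

### 3.3. Consistency

Estimation needs less separation than equivalence does. Let $n_k$ be the size of cluster $k$. The estimator that knows both the labels and the break-points is $m_k^{\rm or}=n_k^{-1}P_{T_k^\star}\sum_{i:Z_i=k}Y_i$.

**Corollary 1.** *Let $\hat\theta$ be a maximizer of the observed likelihood over $\Theta$, suitably relabelled.*

*(i) Under A.1 and (2), $\ \|\hat\pi-\pi^\star\|^2+\sum_k\|\hat m_k-m_k^\star\|^2=O_P(\bar D/n)$.*

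*(ii) Assume A.1–A.3 with $|T_k^\star|=L_k$ for all $k$, together with $\bar D=o(n)$ and $\Delta\to\infty$. Then*
$$\sum_kn_k\|\hat m_k-m_k^{\rm or}\|^2=o_P(D).$$
*If moreover $L$ is bounded, $\mathbb P(\hat T_k=T_k^\star\text{ for all }k)\to1$.*

In (ii), the oracle error $\sum_kn_k\|m_k^{\rm or}-m_k^\star\|^2$ has the $\chi^2_D$ law when no cluster is empty. The maximum likelihood estimator thus has the same error to first order.

## 4. Examples

### 4.1. A fixed number of parameters

In Brault, Devijver and Laclau (2024), $p=1$, the $L_k=|T_k^\star|$ and the true levels are fixed, and all segments are longer than $\tau_{\min}d$. Two clusters with $L_k=L_l$ are assumed to differ at $\tau_{\min}d$ dates or more. If $L_k>L_l$, consider the disjoint windows of length $\tau_{\min}d$ centred at the break-points of cluster $k$. One of them contains no break-point of cluster $l$, so the two means differ on half of it.

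Hence $\Delta^2$ is of order $d$, while $\bar D=O(\log d)$. Condition (1) holds whenever $n,d\to\infty$. Their theorem follows, without the condition $\log(n)/d\to0$, and uniformly over unbounded means and all segmentations.

### 4.2. A growing basis

Let $\pi_k^\star=1/K$ and $L_k=L$. Suppose that $\log d=o(p)$, or that $L=d-1$ and $dp\to\infty$. Then $D_k\sim\bar D\sim p(L+1)$. Theorem 2 and the negative part of Theorem 1 match *whatever the true means are*. Here $B_{kl}\sim\sqrt2D/\sqrt n$, which gives the table of the introduction.

For $L=d-1$ the model is an unconstrained Gaussian location mixture. The threshold for recovering all labels is then
$$\Delta^2\sim4\Big(1+\sqrt{1+D/(n\log n)}\Big)\log n$$
(Chen and Yang, 2021). Equivalence is strictly easier than label recovery if $D\le n^{a}$ with $a<1/2$. It is strictly harder if $D\gg\sqrt n\log n$.

### 4.3. Spare break-points

Let $p$ and $L_k=L$ be fixed, with $|T_k^\star|\le L-2$ for all $k$. Assume A.1, and let $d\to\infty$ with $\log d=O(\sqrt n)$. Two spare break-points can isolate any row of $\xi$. So $D_k$ and $\bar D$ are both of order $\log d$. Whatever the jumps, the likelihoods are equivalent if and only if
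$$\bar\Phi(\Delta/2)\log^2d\to0.$$
The threshold is $\Delta^2\sim16\log\log d$. It diverges although the number of parameters is fixed.

## 5. Conclusion

The separation needed for the observed likelihood to behave like the complete one is governed by the effective dimension of the segmentation model, and it differs from the separation needed to recover the labels.

Some questions remain open. As in the theorem we extend, $K$ and the variances are known. When $D\gg\sqrt n$, the critical window is located only to first order. Without A.3, the dimensions in our necessary and sufficient conditions may differ by a factor of order $1+\log(d)/p$. Finally, Corollary 1 concerns the global maximizer, and we make no claim about the iterates of the EM algorithm.

## Appendix A. Proofs

### A.1. Notations and first results

Assumption A.1 is in force. Thus $n_k=n\pi_k^\star+O_P(\sqrt n)$, and we may assume $n_k\ge cn/2$. Write $Z_{ik}=\mathbf 1\{Z_i=k\}$ and
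$$h_k=m_k-m_k^\star,\quad\|h\|^2=\sum_k\|h_k\|^2,\quad\alpha_k=\log\frac{\pi_k}{\pi_k^\star},\quad\delta_{kl}=m_l^\star-m_k^\star,\quad X_k=\sum_iZ_{ik}\varepsilon_i .$$
Then
$$\log R_c=\sum_kn_k\alpha_k+\Lambda(h),\qquad\Lambda(h)=\sum_k\Big(\langle X_k,h_k\rangle-\frac{n_k}2\|h_k\|^2\Big).$$

**Posterior odds.** For a curve with $Z_i=k$, the posterior log-odds of cluster $l$ against cluster $k$ under $\theta$ equal $a_{il}+u_{il}$, where
$$a_{il}=\log(\pi_l^\star/\pi_k^\star)+\langle\varepsilon_i,\delta_{kl}\rangle-\Delta_{kl}^2/2,$$
$$u_{il}=\alpha_l-\alpha_k+\langle\varepsilon_i,h_l-h_k\rangle-\langle\delta_{kl},h_l\rangle+(\|h_k\|^2-\|h_l\|^2)/2.\tag{3}$$
The symbol $\sum'$ denotes a sum over all $i$ and all $l\ne Z_i$, in which $k$ stands for $Z_i$. The posterior probability of the true labelling under $\theta$ is $e^{-\Psi(\theta)}$, with
$$\Psi(\theta)=\sum_i\log\Big(1+\sum_{l\ne Z_i}e^{a_{il}+u_{il}}\Big).$$

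Let $\tau_{il}=\mathbb P(Z_i=l\mid Y_i)$, $\eta_{il}=Z_{il}-\tau_{il}$ and $X_l'=\sum_i\eta_{il}(Y_i-m_l^\star)$. As in the missing information principle (Louis, 1982), we separate the score of the missing labels from a remainder:
$$G:=\log R_c-\log R=\Psi(\theta^\star)-\Psi(\theta)=G_1-G_2,$$
$$G_1=-{\sum}'\tau_{il}u_{il}=\sum_l\Big[\big(\alpha_l-\tfrac12\|h_l\|^2\big)\sum_i\eta_{il}+\langle X_l',h_l\rangle\Big],$$
$$G_2=\sum_if_i(u_i),\qquad f_i(u)=\log\sum_l\tau_{il}e^{u_l}-\sum_l\tau_{il}u_l .$$
The partial derivatives of $f_i$ lie in $[-1,1]$. For $u$ with $u_{Z_i}=0$,
$$0\le f_i(u)\le\frac12\sum_{l\ne Z_i}\min\big(1,e^{a_{il}+|u_l|}\big)\,u_l^2.\tag{4}$$
Indeed, $t\mapsto f_i(tu)$ vanishes at $0$ together with its derivative. Its second derivative is the variance of $u_l$ under probabilities proportional to $\tau_{il}e^{tu_l}$, and $\tau_{il}/\tau_{iZ_i}=e^{a_{il}}$.

**Decoupling.** Let $U$ be the span of the $\delta_{kl}$, which has dimension less than $K$, and let $P_U$ be the projection onto it. The $\eta_{il}$ are measurable with respect to $\mathcal F=\sigma(Z_i,P_U\varepsilon_i:i\le n)$. Take independent copies $\varepsilon_i'$ of the noise and set
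$$\tilde\varepsilon_i=\varepsilon_i-P_U\varepsilon_i+P_U\varepsilon_i',\qquad\tilde X_k=\sum_iZ_{ik}\tilde\varepsilon_i .$$
The $\tilde\varepsilon_i$ are independent standard Gaussians, independent of $\mathcal F$, and
$$\|X_k-\tilde X_k\|=O_P(\sqrt n),\qquad\max_i\|\varepsilon_i-\tilde\varepsilon_i\|=O_P(\sqrt{\log n}).\tag{5}$$

**Four lemmas.** Let $\mathcal C$ be the union of the spaces $V_T+\mathrm{span}(m_1^\star,\dots,m_K^\star)$ over $|T|=L$. It contains $m_l-m_k^\star$ for all $\theta\in\Theta$ and all $k,l$. In Setting 2 we redefine $N_k(y)$ as the largest norm of the projection of $y$ onto one of these spaces. In both settings $\mathbb EN_k(\xi)\le\sqrt{D_k}$. The following lemmas are proved in Appendix A.7.

**Lemma 1 (Noise on subsets).** *With probability at least $1-1/n$, for every set $S$ of $s\ge1$ curves and every $y\in\mathcal C$,*
$$\sum_{i\in S}\langle\varepsilon_i,y\rangle^2\le\Big(\sqrt{\bar D}+3\sqrt{s\log(en/s)}\Big)^2\|y\|^2\le18(n+\bar D)\|y\|^2 .$$

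Controlling the noise over all subsets is a standard device in clustering; see Lu and Zhou (2016).

**Lemma 2 (Missed break-points).** *In Setting 1, every $\theta\in\Theta$ satisfies $\sum_k|T_k^\star\setminus T_k|\le4\|h\|^2/J^2$. There is also a seminorm $Q$ with $\mathbb EQ(\xi)\to0$ and the following property. For every $\theta\in\Theta$ and every $k$, some $T\supset T_k^\star$ with $|T|\le L_k$ satisfies*
$$|\langle y-P_Ty,h_k\rangle|\le\sqrt n\,\|h\|\,\|h_k\|\,Q(y)\quad\text{for all }y.$$

Taking $Q=0$ in Setting 2, we have in both settings
$$|\langle y,h_k\rangle|\le\big(N_k(y)+\sqrt n\|h\|Q(y)\big)\|h_k\|\quad\text{on }\Theta.\tag{6}$$
For fixed $M$, the seminorm $N_k^M(y)=\sup\{|\langle y,h_k\rangle|/\|h_k\|:\theta\in\Theta,\ r^2\le MD,\ h_k\ne0\}$ is 1-Lipschitz. By (6) and A.2,
$$\mathbb EN_k^M(\xi)\le(1+o(1))\sqrt{D_k}.\tag{7}$$

**Lemma 3 (First-order term).** *Let $\nu_l^2=\sum_i\eta_{il}^2$ and $\xi_l=\nu_l^{-1}\sum_i\eta_{il}\tilde\varepsilon_i$, which is standard Gaussian given $\mathcal F$. Then*
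$$\nu_l+\Big|\sum_i\eta_{il}\Big|=O_P(\sqrt{n\rho}),\qquad\|X_l'-\nu_l\xi_l\|=O_P\big(\sqrt{n\rho}\,(1+\Delta)\big).$$

**Lemma 4 (Second-order term).** *Let $0<t\le1/3$, and let $F$ be a 1-Lipschitz seminorm with $\mathbb EF(\xi)=O(\sqrt D)$, both deterministic. Consider the parameters with $\|h\|+\|\alpha\|\le t$ and $|\langle y,h_k\rangle|\le tF(y)$ for all $y$ and $k$. Over this set,*
$$\mathbb E\sup G_2\le Cnt^2\rho\,(D+\Delta^2)\,e^{Ct(\sqrt D+\Delta)},$$
*where $C$ does not depend on $t$.*

### A.2. Proof of Proposition 1: distant parameters

Work on the event of Lemma 1. For a labelling $z$, let $s_{kl}$ count the curves with $Z_i=k$ and $z_i=l$. Put $y=m_l-m_k^\star$. By Cauchy–Schwarz, the sum of $\langle\varepsilon_i,y\rangle$ over these curves is at most
$$\sqrt{18s_{kl}(n+\bar D)}\,\|y\|\le s_{kl}\|y\|^2/4+18(n+\bar D).$$
Since $\pi_k^\star\ge c$, it follows that
$$\log\frac{\mathrm{lik}(Y,z;\theta)}{\mathrm{lik}(Y,Z;\theta^\star)}\le C(n+\bar D)-\sum_{k,l}s_{kl}\Big(\log\frac1{\pi_l}+\frac14\|m_l-m_k^\star\|^2\Big).\tag{8}$$

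Suppose $R(\theta)>e^{-n}$. As $\mathrm{lik}(Y;\theta^\star)\ge\mathrm{lik}(Y,Z;\theta^\star)$, the left side of (8) exceeds $-n(1+\log K)$ for some $z$. Choose $\sigma(k)$ with $s_{k\sigma(k)}\ge n_k/K$. Then
$$\log(1/\pi_{\sigma(k)})+\|m_{\sigma(k)}-m_k^\star\|^2\le C(1+\bar D/n)\quad\text{for all }k.$$
By (2), $\sigma$ is injective for large $n$. Since $\mathrm{KL}(\pi^\star,\pi)\le\max_k\log(1/\pi_k)$, the relabelling of $\theta$ by $\sigma$ lies in $\mathcal V$ if $C_0$ is large enough. If $R_c(\theta)>e^{-n}$, the same argument with $z=Z$ and $\sigma$ the identity gives $\theta\in\mathcal V$. ∎

### A.3. Proof of Proposition 2: intermediate parameters

**The complete likelihood.** With probability tending to one, $q_k=2n_k/n-\pi_k^\star$ defines a probability vector. Then
$$\sum_kn_k\alpha_k+\frac n2\mathrm{KL}(\pi^\star,\pi)=\frac n2\sum_kq_k\alpha_k\le\frac n2\mathrm{KL}(q,\pi^\star)=O_P(1).\tag{9}$$
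As $X_k/\sqrt{n_k}$ is standard Gaussian, (6) gives
$$\Lambda(h)\le O_P(\sqrt{nD})\|h\|+o_P(n)\|h\|^2-cn\|h\|^2/4.$$
Together these bounds prove the first claim.

**The set $\mathcal V$.** We have $\mathrm{KL}(\pi^\star,\pi)=\sum_k\pi_k^\star(e^{\alpha_k}-1-\alpha_k)$ and $\alpha_k\le\log(1/c)$. On $\mathcal V$, therefore, $\|\alpha\|+\|h\|^2=O(1+\bar D/n)=o(\Delta^2)$. By (3), uniformly in $i$ and on $\mathcal V$,
$$u_{il}=\langle\varepsilon_i,h_l-h_k\rangle+o(\Delta_{kl}^2).\tag{10}$$
If $\bar D=o(n)$, then $\alpha$ and $h$ are bounded on $\mathcal V$, and so
$$\|\alpha\|+\|h\|+\|h\|^2\le Cr/\sqrt n.\tag{11}$$

**Truncation.** Put
$$H=\sum\nolimits'\big(|u_{il}|-\Delta_{kl}^2/20\big)_+,\qquad w_{il}=\exp\big(a_{il}/2+\Delta_{kl}^2/40\big).$$
By (10), the inequality $(|y|-t)_+\le y^2/(4t)$ and Lemma 1,
$$H\le\frac C{\Delta^2}\sum_j\sum_i\langle\varepsilon_i,h_j\rangle^2\le\frac{C(n+\bar D)\|h\|^2}{\Delta^2}=o(r^2)\quad\text{on }\mathcal V,$$
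with probability tending to one. Also $\mathbb E[w_{il}\mid Z_i=k]\le Ce^{-\Delta_{kl}^2/10}$.

**Case $ne^{-\Delta^2/10}=o(D)$.** The map $t\mapsto\log(1+e^t)$ is increasing and 1-Lipschitz, and $\log(1+w^2)\le w$ for $w\ge0$. Hence
$$0\le\Psi\le\sum\nolimits'w_{il}+H=o_P(D+r^2)\quad\text{on }\mathcal V.$$
As $\theta^\star\in\mathcal V$, we get $G=o_P(D+r^2)$.

**Case $\bar D=o(n)$.** Lemma 3, (11), and (6) applied to $\xi_l$ give
$$|G_1|\le O_P(\sqrt\rho)\,r\,(\sqrt D+\Delta+r).\tag{12}$$
This is $o_P(D+r^2)$, because $\rho(1+\Delta^2)\to0$.

For $G_2$, clip each $u_{il}$ at $\pm\Delta_{kl}^2/20$, which changes $G_2$ by at most $H$. By (4), (3) and (11),
$$G_2\le H+\sum\nolimits'\min(1,w_{il})\Big(\langle\varepsilon_i,h_l-h_k\rangle^2+C\Delta_{kl}^2\frac{r^2}n\Big).$$
Markov's inequality gives $\sum'w_{il}\Delta_{kl}^2=o_P(n)$, and so $s=\lceil\sum'w_{il}\rceil=o_P(n)$. A sum of nonnegative terms, with weights in $[0,1]$ of total at most $s$, is at most the sum of its $s$ largest terms. By Lemma 1, the inner products contribute at most
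$$C\big(\bar D+s\log(en/s)\big)\|h\|^2=o_P(r^2).$$
Thus $G_2=o_P(r^2)$. ∎

### A.4. Proof of Proposition 3: nearby parameters

**Case (a).** Here $\Delta\to\infty$ and $\bar D=o(\sqrt nD)=o(n)$, so Proposition 2 applies. Put
$$\epsilon_n=\rho D(D+\Delta^2)\le2\rho(D^2+\Delta^4)\to0.$$
By (12), $G_1=O_P(\sqrt{\epsilon_n})$ on $\mathcal V_M$. By (7) and (11), Lemma 4 applies to $\mathcal V_M$ with $F=\max_kN_k^M$ and $t=C\sqrt{MD/n}\to0$. Since $t\sqrt D=O(1)$,
$$\mathbb E\sup_{\mathcal V_M}G_2=O(\epsilon_ne^{Ct\Delta}).$$
If $\Delta^2\le D$, this is $O(\epsilon_n)$. Otherwise it is $O(\Delta^4e^{C\Delta-\Delta^2/8})$. Both bounds tend to zero, so $G=o_P(1)$ on $\mathcal V_M$.

**Case (b).** For large $n$ we have $x=\sqrt{2\log n}$, $\Delta^2\ge8\log n$ and $\Delta^2\ge2\min B_{kl}$. By A.1 and A.2, $B_{kl}$ is of exact order $D/\sqrt n\gg\bar D/n$. So (2) holds, and $ne^{-\Delta^2/10}\le n^{1/5}=o(D)$. Proposition 2 gives $G=o_P(D)$ on $\mathcal V_M$.

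By (9), both $R_c$ and $R$ are therefore $o_P(1)$ on the part of $\mathcal V_M$ where $\Lambda(h)<-\gamma D$. It suffices to show that $\Psi=o_P(1)$ on
$$\mathcal W=\mathcal V_M\cap\{\Lambda(h)\ge-\gamma D\},$$
a set which contains $\theta^\star$.

Fix $k\ne l$. Let $s_l=1$, $s_k=-1$ and $s_j=0$ otherwise, and let $\lambda=D/B_{kl}$. For $Z_i=k$ put $W_{ij}=X_j+\lambda s_j\varepsilon_i$. On $\mathcal V_M$,
$$\lambda\langle\varepsilon_i,h_l-h_k\rangle+\Lambda(h)=\sum_j\Big(\langle W_{ij},h_j\rangle-\frac{n_j}2\|h_j\|^2\Big)\le\sum_j\frac{N_j^M(W_{ij})^2}{2n_j}.$$
Given $Z$, $W_{ij}$ is a centred isotropic Gaussian with variance at most $n_j+\lambda^2s_j^2$. We apply (7), (T1) and a union bound over $i$, noting that $\log n=o(D_j)$. Uniformly in $i$, the right side is at most
$$\frac{1+o_P(1)}2\Big[D+\lambda^2\Big(\frac{D_k}{n_k}+\frac{D_l}{n_l}\Big)\Big]=(1+o_P(1))D.$$
Hence $\langle\varepsilon_i,h_l-h_k\rangle\le(1+\gamma+o_P(1))B_{kl}$ on $\mathcal W$, uniformly in $i$.

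Let $g_i=\langle\varepsilon_i,\delta_{kl}\rangle/\Delta_{kl}$. Since $\Delta_{kl}\ge x$ and $\mathbb E\sum_ie^{xg_i}=e^{x^2}$,
$$\log\sum_ie^{\Delta_{kl}g_i}\le\frac{\Delta_{kl}}x\log\sum_ie^{xg_i}\le x\Delta_{kl}+o_P(\Delta_{kl}^2).$$
Together with (10), this gives on $\mathcal W$
$$\log\sum_{i:Z_i=k}e^{a_{il}+u_{il}}\le x\Delta_{kl}+(1+\gamma)B_{kl}-\frac{\Delta_{kl}^2}2+o_P(\Delta_{kl}^2).$$
The identity $x\Delta_{kl}^c+B_{kl}=(\Delta^c_{kl})^2/2$ implies $x\Delta_{kl}+B_{kl}\le\Delta_{kl}^2/(2+4\gamma)$. The right side is thus at most $-(\gamma/(2+4\gamma)-o_P(1))\Delta_{kl}^2$, which tends to $-\infty$. We conclude by $\Psi\le\sum'e^{a_{il}+u_{il}}$. ∎

### A.5. Proof of Proposition 4: below the threshold

**Case (a).** Since $R_c^\sim\ge R_c$, any $\theta\in\Theta$ with $G(\theta)\ge0$ gives
$$\mathcal E_n\ge\big(1-e^{-G(\theta)}\big)\frac{R_c(\theta)}{1+R_c(\theta)}.$$
It suffices to find a random $\theta$ at which $G$ and $R_c$ exceed positive constants, with probability bounded away from zero.

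Choose $k,l$ with $\Delta_{kl}=\Delta$ and $\pi_k^\star\le\pi_l^\star$. A curve of cluster $k$ that is closer to $m_l^\star$ than to $m_k^\star$ has $\eta_{ik}\ge1/2$. Thus
$$\mathbb P(\eta_{ik}\ge1/2)\ge c\rho.\tag{13}$$
We may assume that $D$ is bounded or that $D\to\infty$.

*Bounded $D$.* Then $\rho$ is bounded below. The $\eta_{ik}$ are independent, centred and bounded. By (13) and the central limit theorem, there is $c_2>0$ such that $|\sum_i\eta_{ik}|\ge c_2\sqrt n$ with probability at least $1/2$, for large $n$.

Take $h=0$ and $\pi_j\propto\pi_j^\star e^{t\mathbf 1\{j=k\}}$, where $t=\pm\beta/\sqrt n$ has the sign of $\sum_i\eta_{ik}$. On the event above, $G_1=t\sum_i\eta_{ik}\ge c_2\beta$, while $G_2\le K\beta^2$ by (4). Also $\log R_c=t(n_k-n\pi_k^\star)+O(nt^2)=O_P(1)$. The choice $\beta=c_2/(2K)$ settles this case.

*Diverging $D$.* Now $\Delta^2=O(\log D)$ and $n\rho\ge c_0$. Apply the Paley–Zygmund inequality to the number of curves with $\eta_{ik}\ge1/2$. By (13), $\nu_k^2\ge cn\rho/8$ with probability at least some constant $q_0>0$.

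Given $\mathcal F$, the standard Gaussians $\zeta=\tilde X_k/\sqrt{n_k}$ and $\xi_k$ have cross-covariance $\kappa I$, where $\kappa=\sum_iZ_{ik}\eta_{ik}/(\nu_k\sqrt{n_k})\ge0$. So $\zeta+\xi_k$ and $\zeta-\xi_k$ are independent, with variances $2+2\kappa$ and $2-2\kappa$. Let $v$ be the unit vector along $P_T(\zeta+\xi_k)$, where $T$ attains $N_k(\zeta+\xi_k)$. By (T1), $N_k(\xi)=\sqrt{D_k}+O_P(1)$. Since $\langle\zeta-\xi_k,v\rangle=O_P(1)$,
$$\min\big(\langle\zeta,v\rangle,\langle\xi_k,v\rangle\big)\ge\sqrt{D_k/2}-O_P(1).$$
By (5), Lemma 3 and A.2, there is $c_2>0$ such that, with probability at least $q_0-o(1)$,
$$\langle X_k,v\rangle\ge c_2\sqrt{nD},\qquad\langle X_k',v\rangle\ge c_2\sqrt{n\rho D}.$$

Take $\pi=\pi^\star$, $h_k=tv$ and $h_j=0$ for $j\ne k$, where $t=\beta/\sqrt{n\rho D}$ and $0<\beta\le\min(1,2c_2\sqrt{c_0})$. This parameter is in $\Theta$, because $m_k^\star$ and $v$ lie in $V_T$. On the event above,
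$$\log R_c\ge t\sqrt{nD}\Big(c_2-\frac\beta{2D\sqrt\rho}\Big)\ge0,\qquad G_1\ge c_2\beta-O_P(t^2\sqrt{n\rho})=c_2\beta-o_P(1).$$
We have $t\sqrt D\le c_0^{-1/2}$ and $\Delta^2=o(D)$. Lemma 4 with $F=N_k$ therefore gives $\mathbb EG_2\le C\beta^2$, with $C$ independent of $\beta$. For a small fixed $\beta$, Markov's inequality yields $G_2\le c_2\beta/4$ outside an event of probability $q_0/4$. For large $n$, then, $R_c\ge1$ and $G\ge c_2\beta/2$ with probability at least $q_0/2$.

**Case (b).** Write $B=B_{kl}$ and $\Delta^c=\Delta_{kl}^c$. For large $n$ we have $x=\sqrt{2\log n}$, and $n\rho\to0$ forces $\Delta_{kl}\ge x$. Moreover $1-e^{-\Psi(\theta^\star)}\le\sum'\tau_{il}$, which has mean $O(n\rho)$ by Lemma 5 below. Hence $\Psi(\theta^\star)=o_P(1)$. We construct a parameter with $R_c\ge1$ under which one curve is misclassified.

Let $i$ maximize $\langle\varepsilon_i,\delta_{kl}\rangle$ in cluster $k$. This index is $\mathcal F$-measurable, and the maximum is $(1+o_P(1))x\Delta_{kl}$. Put $\beta=1-\gamma/4$ and $\lambda=\beta D/B$, so that $\lambda$ is of exact order $\sqrt n$. With $s_j$ as in Appendix A.4, define
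$$W_j=\tilde X_j+\lambda s_j\tilde\varepsilon_i,\qquad h_j=P_{T}W_j/n_j,\quad\text{where $T$ attains }N_j(W_j).$$
The parameters $\theta_t=(\pi^\star,m^\star+th)$, $0\le t\le1$, belong to $\Theta$.

Given $\mathcal F$, $W_j$ has variance $\sigma_j^2=n_j+\lambda^2s_j^2+O(\sqrt n)$. Its covariances with $\tilde X_j$ and $s_j\tilde\varepsilon_i$ are $n_j+O(\sqrt n)$ and $\lambda s_j^2+O(1)$. By (T1),
$$\langle W_j,h_j\rangle=n_j\|h_j\|^2=(1+o_P(1))\,\sigma_j^2D_j/n_j .$$
In particular $\|h\|=O_P(\sqrt{D/n})=o_P(\Delta^c)$. Regress $\tilde X_j$ and $s_j\tilde\varepsilon_i$ on $W_j$. Given $\mathcal F$, the residuals are independent of $h_j$. Their inner products with $h_j$ are thus $O_P(\sqrt D)$ and $O_P(\sqrt{D/n})$, and
$$\langle\tilde X_j,h_j\rangle=(1+o_P(1))D_j,\qquad\langle\tilde\varepsilon_i,h_l-h_k\rangle=(1+o_P(1))\,\lambda\Big(\frac{D_k}{n_k}+\frac{D_l}{n_l}\Big)=(\beta+o_P(1))B.$$
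Using (5) and (3), we obtain at $\theta_1$
$$\Lambda(h)=\tfrac12(1-\beta^2)D+o_P(D),\qquad a_{il}+u_{il}=x\Delta_{kl}-\tfrac12\Delta_{kl}^2+\beta B+o_P\big((\Delta^c)^2\big).$$
Since $x\le\Delta_{kl}\le(1-\gamma)\Delta^c$ and $2x\le\Delta^c$,
$$x\Delta_{kl}-\tfrac12\Delta_{kl}^2+B=\tfrac12(\Delta^c-\Delta_{kl})(\Delta^c+\Delta_{kl}-2x)\ge\tfrac\gamma4(\Delta^c)^2.$$
On the other hand $(1-\beta)B\le\gamma(\Delta^c)^2/8$. So $\Psi(\theta_1)\ge a_{il}+u_{il}\to\infty$ in probability.

With probability tending to one, continuity now provides $t\in(0,1)$ with $e^{-\Psi(\theta_t)}=1/2$, and concavity of $\Lambda$ gives $R_c(\theta_t)\ge1$. Under $\theta_t$ the true labelling has posterior probability $1/2$, so no other labelling has a larger one. Consequently
$$R_c^\sim(\theta_t)=R_c(\theta_t)=\tfrac12e^{\Psi(\theta^\star)}R(\theta_t),$$
and $\mathcal E_n\ge1/2-o_P(1)$. ∎

### A.6. Proof of Corollary 1

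(i) Use Setting 2. Along subsequences, either $\bar D=o(n)$, or $\bar D/n$ is bounded below and then $ne^{-\Delta^2/10}=o(D)$. Since $R(\hat\theta)\ge1$, Proposition 1 places a relabelling of $\hat\theta$ in $\mathcal V$. Proposition 2 then gives $r(\hat\theta)^2=O_P(D)$, and Pinsker's inequality concludes.

(ii) In Setting 1 the same argument gives $r(\hat\theta)^2=O_P(D)$. The parameter with means $m_k^{\rm or}$ and proportions $n_k/n$ also has $r^2=O_P(D)=o_P(n)$. Comparing the two through Proposition 2 yields $\Lambda(h^{\rm or})-\Lambda(\hat h)\le o_P(D)$. Now
$$\Lambda(h^{\rm or})-\Lambda(\hat h)=\frac12\sum_kn_k\|\hat m_k-m_k^{\rm or}\|^2-\sum_k\langle X_k-P_{T_k^\star}X_k,\hat h_k\rangle .$$
The last sum is $o_P(D)$ by Lemma 2, in which necessarily $T=T_k^\star$. This proves the first claim.

If $L$ is bounded, Lemma 2 shows that the number of missed break-points is $O_P(p/(nJ^2))=o_P(1)$. Since $\sum_k|\hat T_k|\le\sum_k|T_k^\star|$, the second claim follows. ∎

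### A.7. Tools and details

We use two classical facts.

**(T1)** If $F$ is 1-Lipschitz, then $\mathbb Ee^{t(F(\xi)-\mathbb EF(\xi))}\le e^{t^2/2}$ for all real $t$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.5). Hence $\operatorname{Var}F(\xi)\le1$, and $\mathbb P(F(\xi)\ge\mathbb EF(\xi)+t)\le e^{-t^2/2}$ for $t\ge0$. The expected maximum of $q$ such variables exceeds their largest mean by at most $\sqrt{2\log q}$.

**(T2)** An $s\times q$ standard Gaussian matrix has expected operator norm at most $\sqrt s+\sqrt q$ (Davidson and Szarek, 2001, Theorem II.13).

*Proof of Lemma 1.* Fix $S$. The supremum of $(\sum_{i\in S}\langle\varepsilon_i,y\rangle^2)^{1/2}$ over unit vectors $y\in\mathcal C$ is a maximum of $\binom{d-1}L$ operator norms. It is 1-Lipschitz, with mean at most $\sqrt s+\sqrt{\bar D}$. It exceeds its mean by $2\sqrt{s\log(en/s)}$ with probability at most $(s/en)^{2s}$. There are at most $(en/s)^s$ sets of size $s$, and $\sum_{s\le n}(s/en)^s\le n^{-1}\sum_sse^{-s}\le1/n$. ∎

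*Proof of Lemma 2.* Let $j=\sum_k|T_k^\star\setminus T_k|$. If $b\in T_k^\star\setminus T_k$, rows $b$ and $b+1$ of $h_k$ differ by at least $J$ in norm. Their squared norms then add up to at least $J^2/2$. Each row is counted at most twice, so $j\le4\|h\|^2/J^2$.

We claim that $|T_k\cup T_k^\star|\le L_k+j$. This is clear if all the $L_k$ are equal. If instead $|T_k^\star|=L_k$ for all $k$, the numbers $|T_k\cup T_k^\star|-L_k$ are nonnegative, and their sum is $\sum_k|T_k|+j-\sum_kL_k\le j$.

So $T_k\cup T_k^\star$ is obtained by adding at most $j$ points to some $T\supset T_k^\star$ with $|T|\le L_k$. Adding a point $b$ between neighbours $a$ and $a'$ (possibly $0$ or $d$) enlarges the current space by an orthogonal $p$-dimensional space that depends only on $(a,b,a')$. Let $P_{aba'}$ be the projection onto it, and set
$$Q(y)=\frac2{J\sqrt n}\max_{a<b<a'}\|P_{aba'}y\|.$$
As $h_k\in V_{T_k\cup T_k^\star}$, we get $|\langle y-P_Ty,h_k\rangle|\le\sqrt j\,\|h_k\|\max\|P_{aba'}y\|$, which implies the stated bound. Finally, (T1) and A.3 give $\mathbb EQ(\xi)\le2(\sqrt p+\sqrt{6\log d})/(J\sqrt n)\to0$. ∎

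**Lemma 5 (Overlap between clusters).** *Let $F$ be a 1-Lipschitz seminorm with $\mathbb EF(\xi)\le b$, where $b\ge1$. For $l\ne k=Z_i$, put $\omega_{il}=\min(1,e^{a_{il}})\ge\tau_{il}$ and $A_{il}=1+\Delta_{kl}+F(\varepsilon_i)$. For $0\le t\le1$,*
$$\mathbb E\sum\nolimits'\omega_{il}\le Cn\rho,\qquad\mathbb E\sum\nolimits'\omega_{il}A_{il}^2e^{tA_{il}}\le Cn\rho\,(b+\Delta)^2e^{2t(b+\Delta)}.$$

*Proof.* On $\{Z_i=k\}$, the law of $\varepsilon_i$ weighted by $\omega_{il}$ has density at most $\min(\varphi(y),\varphi(y-\delta_{kl}))$. This function has mass $2\bar\Phi(\Delta_{kl}/2)$, which gives the first bound.

Once normalized, it is the density of $\delta_{kl}/2+\xi'$, where $\xi'$ has density proportional to $\varphi(y)e^{-|\langle y,\delta_{kl}\rangle|/2}$. The coordinate of $\xi'$ along $\delta_{kl}$ is symmetric, and stochastically smaller in absolute value than the corresponding coordinate $g$ of $\xi$. Its other coordinates are independent standard Gaussians. We can thus couple $\xi'$ and $\xi$ so that $\|\xi'-\xi\|\le|g|$. Under the normalized law,
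$$A_{il}\le1+\tfrac32\Delta_{kl}+F(\xi)+|g|.$$
By (T1), the mean of $A_{il}^2e^{tA_{il}}$ is then at most $C(b+\Delta_{kl})^2e^{2t(b+\Delta_{kl})}$. Write $\Delta_{kl}=\Delta+s$ with $s\ge0$. We conclude because $\bar\Phi(\Delta_{kl}/2)\le\rho e^{-s^2/8}$ and $(1+s)^2e^{2s-s^2/8}$ is bounded. ∎

*Proof of Lemma 3.* We have
$$X_l'-\nu_l\xi_l=\sum_i\eta_{il}P_U(Y_i-m_l^\star)-\sum_i\eta_{il}P_U\varepsilon_i'.$$
Since $\mathbb E[\eta_{il}\mid Y_i]=0$, these two sums and $\sum_i\eta_{il}$ have independent centred terms. Apply Lemma 5 with $F=\|P_U\cdot\|$, $b=\sqrt K$ and $t=0$. Treating $l=Z_i$ and $l\ne Z_i$ separately, we find
$$\eta_{il}^2\le\sum_{j\ne Z_i}\omega_{ij},\qquad\eta_{il}^2\|P_U(Y_i-m_l^\star)\|^2\le\sum_{j\ne Z_i}\omega_{ij}A_{ij}^2.$$
All the claims follow from second moments. ∎

*Proof of Lemma 4.* By (3), $|u_{il}|\le3tA_{il}$ on the given set. By (4), $G_2\le\frac92t^2\sum'\omega_{il}A_{il}^2e^{3tA_{il}}$ there. Lemma 5 concludes. ∎
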